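# The price of confidence: Asymptotically exact high probability bounds for adversarial linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant of the minimax regret of linear bandits against adaptive adversaries. For a fixed failure probability $\delta\le1/2$ and every dimension $d\ge2$, the minimax regret over $T$ rounds is $(1+o(1))(d-1)\sqrt{2T\log(T/d^2)}$ as $T/d^2\to\infty$. This sharpens the $O(d\sqrt{T\log T})$ bound of Zimmert and Lattimore (2022) to an asymptotic equality. We also find the dependence on $\delta$ and on the number of actions $k$. For long horizons and $\log k\gg d$ the minimax regret is $(1+o(1))\sqrt{2(d-1)T}\,(\sqrt{\log k}+\sqrt{\log(k/\delta)})$, provided that $d\to\infty$ or $\log(1/\delta)=o(\log k)$. The upper bounds use exponential weights with a new transformation of the loss estimates. The lower bound uses an adversary that moves a hidden comparator against the noise in the learner's observations.

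**Keywords:** Linear bandits, adaptive adversaries, regret quantiles, sharp constants.

## 1. Introduction

Fix $d\ge2$ and a compact action set $\mathcal A\subset\mathbb R^d$ that lies in no affine hyperplane. Let $\mathcal Y=\{y:|\langle a,y\rangle|\le1\text{ for all }a\in\mathcal A\}$. In each of $T$ rounds the learner draws $a_t\in\mathcal A$ from a distribution determined by its past actions and observations. The adversary picks $y_t\in\mathcal Y$ and the learner sees $\ell_t=\langle a_t,y_t\rangle$. The adversary knows the learner's strategy and past actions and may randomize, but it picks $y_t$ without seeing $a_t$. The regret is
$$\operatorname{Reg}_T=\max_{a\in\mathcal A}\sum_{t=1}^T\langle a_t-a,y_t\rangle .$$

For $\delta\in(0,1/2]$ and $k\in\mathbb N\cup\{\infty\}$, let $\operatorname{Reg}^*_T(d,k,\delta)$ be the infimum of all $R$ such that every action set with $|\mathcal A|\le k$ admits a learner with $\mathbb P(\operatorname{Reg}_T>R)\le\delta$ against all adversaries. The value $k=\infty$ places no restriction on $\mathcal A$. Our results are stated in terms of $m=d-1$, $s=\log(1/\delta)$ and
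$$\Gamma=\min\Big\{\log k,\ \frac m4\log\frac{T}{d(d+s)}\Big\},\qquad \Phi=\sqrt{2mT}\,\big(\sqrt\Gamma+\sqrt{\Gamma+s}\big).$$

**Contributions** All limits below are taken as $\Gamma/d\to\infty$, uniformly in the other parameters.

1. We give a learner whose regret is at most $(1+o(1))\Phi$ with probability $1-\delta$ whenever $d\to\infty$ or $s=o(\Gamma)$. Without either condition, the bound is larger by a factor of at most $(\sqrt d+1)/\sqrt{d-1}$.

2. We prove that $\operatorname{Reg}^*_T(d,k,\delta)\ge(1-o(1))\Phi$ for all $d$ and $\delta$. Neither the leading constant nor the dependence on $\delta$ can therefore be improved in the two regimes above.

3. For fixed $\delta$ and unrestricted action sets, these bounds give
$$\operatorname{Reg}^*_T(d,\infty,\delta)=(1+o(1))\,(d-1)\sqrt{2T\log(T/d^2)} .$$

**Related work** High probability bounds for adversarial bandits go back to Auer et al. (2002), who add a bonus that offsets the variance of the loss estimates. Bartlett et al. (2008) carried this idea to linear bandits, and Lee et al. (2020) gave a polynomial time method.

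The closest work is by Zimmert and Lattimore (2022). Their Theorem 5 gives regret $O(d\sqrt{T\log(T/\delta)})$ on general sets. Their Theorem 6 gives $O(\sqrt{dT\log(k/\delta)})$ on finite sets, with a leading constant of about 12 in the proof. Together with a covering argument, the latter already gives $O(\Phi)$. Our upper bound identifies the optimal constant and the way $\Gamma$ and $s$ combine. More recently, Di and Gu (2026) extended the finite-action rate to corrupted feedback, up to logarithms, and Mayo (2026) obtained $\tilde O(\sqrt{dT})$ on the Euclidean ball.

The known lower bounds are $\Omega(d\sqrt T)$ (Dani et al., 2007; Shamir, 2015) and $\Omega(\sqrt{dTs})$ (Gerchinovitz and Lattimore, 2016). A factor $\sqrt{\log T}$ is known to be necessary when the action set changes over time (Li et al., 2019). The same holds for convex losses on an interval (Gao and Gao, 2026, as reported by He and Zhang, 2026). Table 1 collects the bounds for our setting.

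| Paper | Action set | Bound | Regret |
|---|---|---|---|
| Dani et al. 2007 | general | lower | $\Omega(d\sqrt T)$ |
| Bartlett et al. 2008 | general | upper | $\tilde O(d^{3/2}\sqrt T)$ |
| Gerchinovitz and Lattimore 2016 | $d$ arms | lower | $\Omega(\sqrt{dT\log(1/\delta)})$ |
| Zimmert and Lattimore 2022 | general | upper | $O(d\sqrt{T\log(T/\delta)})$ |
| | $k$ actions | upper | $O(\sqrt{dT\log(k/\delta)})$ |
| This work | general, fixed $\delta$ | both | $(1+o(1))(d-1)\sqrt{2T\log(T/d^2)}$ |
| | general or $k$ actions | both | $(1+o(1))\Phi$ |

Table 1: Bounds for linear bandits against adaptive adversaries. The last two rows hold under the conditions of Corollary 5.

**Notation** The norm $\|\cdot\|$ is Euclidean and $\|x\|_G^2=x^\top Gx$. In the upper bounds, $\mathbb E_{t-1}$ conditions on everything determined before $a_t$ is drawn, including $y_t$. In the proofs $\varepsilon>0$ is smaller than a suitable absolute constant, $O(\cdot)$ hides absolute constants, and $C_\varepsilon$ is a constant depending only on $\varepsilon$ that may change from line to line.

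We put $L=\Gamma/m$. A statement holds *for large $L$* if it holds once $L$ exceeds a threshold depending only on $\varepsilon$. Since $T\ge d(d+s)e^{4L}$, for $L\ge1$ we have
$$m(\Gamma+s)\le Le^{-4L}\,T.\tag{1}$$

## 2. Main techniques

The usual analysis of exponential weights mixes in enough exploration to keep the product of the learning rate and the loss estimate bounded. That exploration costs a constant fraction of the regret. To obtain a sharp constant we need a version that relies only on second moments.

**Transformed exponential weights** Let $\mathcal I$ be a finite set, let $0<\eta\le\beta$, and put $\alpha=(2+\eta/\beta)/6$. In round $t$ the procedure $\mathrm{TEW}(\eta,\beta)$ outputs the distribution $p_t(i)\propto\exp(\eta\sum_{l<t}X_l(i))$. It then receives estimates $\hat z_t(i)$ of the instantaneous regrets, along with predictable bounds $V_t(i)$ on their second moments, and sets
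$$X_t(i)=-\frac1\beta\log\big(1-\beta\hat z_t(i)+\alpha\beta^2\hat z_t(i)^2\big)+\alpha\beta V_t(i).$$
The second term is a variance bonus in the manner of Auer et al. (2002) and Bartlett et al. (2008). When $\eta=\beta$, the first term is one of the influence functions of Catoni (2012). Letting $\alpha$ depend on $\eta/\beta$ preserves the constant when the two rates differ.

**Theorem 1** *Let $\varepsilon\in(0,1/8]$, $x>0$ and $\theta=(1+8\varepsilon)(\eta+\beta)/2$. Suppose that $\sum_ip_t(i)\hat z_t(i)=0$ and $\mathbb E_{t-1}[\hat z_t(i)^2]\le V_t(i)\le\varepsilon^2/\beta^2$ for all $t$ and $i$. Then with probability at least $1-2e^{-x}$, for all $i\in\mathcal I$,*
$$\sum_{t=1}^T\mathbb E_{t-1}[\hat z_t(i)]\le\frac{\log|\mathcal I|}\eta+\frac{\log|\mathcal I|+x}\beta+\theta\sum_{t=1}^T\sum_jp_t(j)V_t(j)+\frac x\eta .$$
*If also $\sum_ip_t(i)\hat z_t(i)^2\le\varepsilon^2/\beta^2$ almost surely, then the last term can be replaced by $\varepsilon x/\beta$.*

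The proof is in Appendix A.

**Bounded noise** The lower bound needs observations in $[-1,1]$ that reveal as little about their mean as a $\pm1$ coin does. Adding independent noise to a linear loss does not achieve this. Instead the adversary sends a magnified signal on a small fraction of the rounds.

**Lemma 2** *For every $\zeta\in(0,1)$ there are $\mu_0\in(0,\zeta]$ and bounded random variables $(\xi,\tau)$ with $\mathbb E\xi=0$ and $\mathbb E\tau=1$ such that the following holds whenever $|\mu|,|\mu'|\le\mu_0$. The variable $\xi+\tau\mu$ lies in $[-1,1]$ and has a positive density $\varphi_\mu$ there, and*
$$\operatorname{KL}(\varphi_\mu,\varphi_{\mu'})\le\tfrac{1+\zeta}2(\mu-\mu')^2 .$$

The proof is in Appendix B.

### 2.1. Motivation: where the constant comes from

This subsection is heuristic and is not used in the proofs.

A convex body is approximated to accuracy $\varepsilon_0$ by about $\varepsilon_0^{-m/2}$ points, so there are effectively $e^\Gamma$ actions. If the average variance in Theorem 1 is $m$, the bound reads $\Gamma/\eta+(\Gamma+s)/\beta+(\eta+\beta)mT/2$. Its minimum over $\eta$ and $\beta$ is $\Phi$.

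For the converse, note that linear functions on a paraboloid are quadratics in $m$ variables. As in Shamir (2013), curvature makes exploration costly. The adversary keeps a public centre $c$ and a hidden target, and works at a scale $r$ whose square shrinks at rate $\gamma\approx2\Gamma/(mT)$. In each coordinate it uses curvature $K/(2r^2)$ and a slope that favours the target. The slope is inversely proportional to the spread of the learner's actions.

A learner whose second moment about $c$ is $\Sigma r^2$ pays $K\Sigma/2$ per round. The comparator pays $K/2$ for the curvature and gains $K/\sqrt\Sigma$ from the slope. The regret per round and coordinate is therefore at least $K$, whatever $\Sigma$ is.

It remains to see how large $K$ can be while the target stays hidden. Let a fraction $\chi^2$ of the comparator's variance about $c$ be known to the adversary already, and let $\kappa^2=1-\chi^2$. There are three contributions:

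- The learner may locate the target as fast as the scale shrinks, which allows $\sqrt\gamma$.
- The adversary can move the target against the observation noise, which adds $\kappa\sqrt\gamma$.
- On an event of probability $\delta$ the noise masks part of the slope, which adds $\chi\sqrt{2s/(mT)}$.

The best split gives $K=\sqrt\gamma+\sqrt{\gamma+2s/(mT)}$, and then $KmT=\Phi$.

## 3. Algorithms

We describe one algorithm for the learner and one for the adversary, after stating what each achieves. Theorem 3 is proved in Section 3.1 and Theorem 4 in Appendix D.

**Theorem 3 (Upper bound)** *For every $\varepsilon>0$ there is a $C_\varepsilon$ such that, if $\Gamma\ge C_\varepsilon d$, then*
$$\operatorname{Reg}^*_T(d,k,\delta)\le(1+\varepsilon)\,\frac{\sqrt d+1}{\sqrt{d-1}}\,\Phi .$$
*If in addition $s\le\Gamma/C_\varepsilon$, then $\operatorname{Reg}^*_T(d,k,\delta)\le(1+\varepsilon)\Phi$.*

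**Theorem 4 (Lower bound)** *For every $\varepsilon>0$ there is a $C_\varepsilon$ such that, if $\Gamma\ge C_\varepsilon d$, then*
$$\operatorname{Reg}^*_T(d,k,\delta)\ge(1-\varepsilon)\Phi .$$
*For $k=\infty$ the bound holds on a convex body that depends only on $d$ and $\varepsilon$.*

The following is immediate.

**Corollary 5** *Consider any sequence of parameters with $\Gamma/d\to\infty$ along which $d\to\infty$ or $s/\Gamma\to0$. Then $\operatorname{Reg}^*_T(d,k,\delta)/\Phi\to1$. In particular, if $\delta$ is fixed and $T/d^2\to\infty$, then*
$$\operatorname{Reg}^*_T(d,\infty,\delta)=(1+o(1))(d-1)\sqrt{2T\log(T/d^2)} .$$

### 3.1. The learner

Let $\|a\|_*=\max_{y\in\mathcal Y}\langle a,y\rangle$. This is a norm, and it is at most one on $\mathcal A$. Write $\bar a=a/\|a\|_*$, with the convention $0/0=0$.

We use the theorem of Kiefer and Wolfowitz (1960): every compact set spanning $\mathbb R^d$ carries a distribution whose second moment matrix $G$ satisfies $\|x\|^2_{G^{-1}}\le d$ on the set.

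The learner plays on a finite spanning set $\mathcal B\subset\mathcal A$ that is partitioned into cells. Each cell runs its own copy of TEW, and a master copy chooses among the cells. The master is biased towards cells with a large variance term, an idea familiar from combining bandit algorithms (Agarwal et al., 2017; Foster et al., 2020). The cells serve only to replace $d$ by $d-1$.

---

**Algorithm 1:** Two-level transformed exponential weights

**Input:** $\mathcal B=\mathcal B_1\sqcup\dots\sqcup\mathcal B_N$, rates $\eta\le\beta$, accuracy $\varepsilon$.

Set $\lambda=4d\beta^2/\varepsilon^2$ and $\theta=(1+8\varepsilon)(\eta+\beta)/2$. Let $p_0$ be a distribution on $\mathcal B$ that induces a Kiefer–Wolfowitz design on $\{\bar a:a\in\mathcal B\}$. Start $\mathrm{TEW}(\eta,\beta)$ on each cell and $\mathrm{TEW}(\varepsilon\beta,\varepsilon\beta)$ on $\{1,\dots,N\}$.

**for** $t=1,\dots,T$ **do**

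1. Get $p_{t,i}$ from cell $i$ and $\pi_t$ from the master. Let $x_{t,i}$ be the mean of $p_{t,i}$ and $x_t$ the mean of $p_t=\sum_i\pi_t(i)p_{t,i}$.
2. Sample $a_t$ from $p_t'=(1-\lambda)p_t+\lambda p_0$ and observe $\ell_t$.
3. Set $G_t=\sum_ap'_t(a)\bar a\bar a^\top$ and $\hat y_t=G_t^{-1}\bar a_t\,\ell_t/\|a_t\|_*$.
4. Send cell $i$ the values $\hat z_t(a)=\langle x_{t,i}-a,\hat y_t\rangle$ and $V_t(a)=\|x_{t,i}-a\|^2_{G_t^{-1}}$ for $a\in\mathcal B_i$.
5. Set $\bar V_{t,i}=\sum_ap_{t,i}(a)V_t(a)$ and $\bar V_t=\sum_i\pi_t(i)\bar V_{t,i}$. Send the master
$$\hat z^0_t(i)=\langle x_t-x_{t,i},\hat y_t\rangle+\theta(\bar V_{t,i}-\bar V_t),\qquad V^0_t(i)=2\|x_t-x_{t,i}\|^2_{G_t^{-1}}+2\theta^2(\bar V_{t,i}-\bar V_t)^2 .$$

---

**Proof [Theorem 3]** It suffices to prove both claims for large $L$ with $O(\varepsilon)$ in place of $\varepsilon$. For the second claim we may assume $s\le\varepsilon^2\Gamma$.

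**Step 1: Choosing the inputs** If $\Gamma=\log k$, take $\mathcal B=\mathcal A$. Otherwise we use the theorem of Naszódi et al. (2020). It states that for every convex body $\mathcal X\subset\mathbb R^d$ with centroid at the origin and every $\varepsilon_0\in(0,1/2)$, there is a polytope $\mathcal P$ with at most $e^{O(d)}\varepsilon_0^{-(d-1)/2}$ vertices such that $(1-\varepsilon_0)\mathcal X\subset\mathcal P\subset\mathcal X$.

Apply this to the convex hull of $\mathcal A$, about its centroid, with $\varepsilon_0=\varepsilon\sqrt{d(d+s)/T}$. Write each vertex as a convex combination of $d+1$ actions, and let $\mathcal B$ collect these actions. Restricting the comparator to $\mathcal B$ changes the regret by at most $2\varepsilon_0T=O(\varepsilon\Phi)$. In both cases,
$$\log|\mathcal B|\le\Gamma+C_\varepsilon d\le(1+\varepsilon)\Gamma .$$

For the first claim use a single cell and put $d'=d$. For the second put $d'=m$ and use cells of $\|\cdot\|_*$-diameter at most $\varepsilon$. If $0\in\mathcal B$, it gets a cell of its own. A volume argument allows $N\le(1+4/\varepsilon)^d+1$. Set
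$$\eta=\sqrt{\frac{2\Gamma}{d'T}},\qquad\beta=\sqrt{\frac{2(\Gamma+s)}{d'T}},\qquad s'=s+\log(2N+3).$$
By (1), for large $L$ we have $\lambda\le\varepsilon$ and $\lambda T\le\varepsilon\Phi$. Each of $\Gamma/\eta$, $(\Gamma+s)/\beta$ and $\beta dT$ is $O(\Phi)$.

**Step 2: Bounding the variances** The estimator satisfies $\mathbb E_{t-1}[\hat y_t]=y_t$. Since $|\ell_t|\le\|a_t\|_*$, it also satisfies $\mathbb E_{t-1}[\hat y_t\hat y_t^\top]\preceq G_t^{-1}$. Hence $V_t$ and $V^0_t$ bound the second moments of $\hat z_t$ and $\hat z^0_t$. The design gives $\|a\|^2_{G_t^{-1}}\le\|\bar a\|^2_{G_t^{-1}}\le d/\lambda$ on $\mathcal B$. Therefore
$$\|x-x'\|^2_{G_t^{-1}}\le4d/\lambda=\varepsilon^2/\beta^2\qquad\text{for all }x,x'\in\operatorname{conv}\mathcal B.\tag{2}$$

Let $M_t=\sum_ap_t(a)\bar a\bar a^\top$ and $H_t=\sum_i\pi_t(i)\operatorname{Cov}(p_{t,i})$. Then
$$H_t\preceq\operatorname{Cov}(p_t)\preceq M_t\preceq G_t/(1-\lambda),\qquad \bar V_t=\operatorname{Tr}(H_tG_t^{-1}).$$
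So every eigenvalue of $H_tG_t^{-1}$ is at most $1/(1-\lambda)$.

With small cells, one eigenvalue is much smaller. Draw $y$ from a Kiefer–Wolfowitz design on $\mathcal Y$. By Cauchy–Schwarz, $\mathbb E\langle\bar a,y\rangle^2\ge1/d$ for every $a\ne0$. Thus some $y\in\mathcal Y$ has $y^\top M_ty\ge p_t(\mathcal B\setminus\{0\})/d>0$. The bound on the diameters gives $y^\top H_ty\le\varepsilon^2p_t(\mathcal B\setminus\{0\})$. The smallest eigenvalue of $H_tG_t^{-1}$ is therefore at most $d\varepsilon^2/(1-\lambda)$. For both partitions we obtain
$$\bar V_t\le(1+O(\varepsilon))\,d'.\tag{3}$$

**Step 3: A single cell** In this case
$$\sum_ap_t(a)\hat z_t(a)^2=\hat y_t^\top\operatorname{Cov}(p_t)\hat y_t\le2\|\bar a_t\|^2_{G_t^{-1}}\le\varepsilon^2/\beta^2 .$$
So the second part of Theorem 1 applies with $x=s'$. By (3) and the choice of rates, with probability at least $1-2e^{-s'}$,
$$\max_{a\in\mathcal B}\sum_{t=1}^T\langle x_t-a,y_t\rangle\le(1+O(\varepsilon))\sqrt{2d'T}\,\big(\sqrt\Gamma+\sqrt{\Gamma+s}\big).\tag{4}$$

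**Step 4: Small cells** Here $\log N+s'\le2\varepsilon^2\Gamma$ for large $L$. By (2) and $\theta\le2\beta$,
$$V^0_t(i)\le\frac{4\varepsilon^2}{\beta^2}\le\frac{\varepsilon^2}{(\varepsilon\beta)^2},\qquad\sum_i\pi_t(i)V_t^0(i)\le4d+8\varepsilon^2\bar V_t\le5d .$$
Apply the first part of Theorem 1 to the master and to every cell. With probability at least $1-(2N+2)e^{-s'}$, for all $i$ and all $a\in\mathcal B_i$,
$$\sum_t\big[\langle x_t-x_{t,i},y_t\rangle+\theta(\bar V_{t,i}-\bar V_t)\big]\le\frac{2(\log N+s')}{\varepsilon\beta}+10\varepsilon\beta dT=O(\varepsilon\Phi),$$
$$\sum_t\langle x_{t,i}-a,y_t\rangle\le(\log|\mathcal B|+s')\Big(\frac1\eta+\frac1\beta\Big)+\theta\sum_t\bar V_{t,i}.$$
When these are added the terms $\bar V_{t,i}$ cancel. By (3), the result is (4) with $d'=m$.

**Step 5: Combining** By the Azuma–Hoeffding inequality, with probability at least $1-e^{-s'}$,
$$\sum_t\langle a_t-x_t,y_t\rangle\le2\lambda T+\sqrt{2Ts'} .$$
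The last term is at most $\Phi/\sqrt m$ for the first claim and is $O(\varepsilon\Phi)$ for the second. The failure probabilities sum to at most $\delta$. Adding (4) and the approximation error from Step 1 proves both claims. ∎

### 3.2. The adversary

Write actions as $a=(q,x)\in\mathbb R\times\mathbb R^m$, and let
$$\mathcal K=\{(q,x):1-\varepsilon^2\le q\le1-\|x\|^2\}.$$
This is a small cap of a paraboloid with apex $a_\circ=(1,0)$. Because it is far from the origin, the adversary can give all actions nearly the same noise, as in Shamir (2015). For $\|u\|\le\varepsilon$ let $a(u)=(1-\|u\|^2,u)\in\mathcal K$. For a centre $c\in\mathbb R^m$ define
$$D_c(a)=1+\|c\|^2-q-2\langle c,x\rangle,\qquad\psi_c(a)=x-\frac{q+2\langle c,x\rangle}{1+\|c\|^2}\,c=x-c+\frac{D_c(a)}{1+\|c\|^2}\,c .$$
The map $\psi_c$ is linear in $a$, and $D_c(a(u))=\|u-c\|^2$. For $a\in\mathcal K$ and $\|c\|\le\varepsilon$ we have $\|x-c\|^2\le D_c(a)\le4\varepsilon^2$. It follows that
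$$\|\psi_c(a)/q\|^2\le(1+\varepsilon)D_c(a)\le1.\tag{5}$$

**Parameters** Define the rate $\gamma$, the scales $r_t$, the epoch length $n$ and the number of epochs $J$ by
$$(1-\gamma)^{T/2}=e^{-(1-7\varepsilon)L},\qquad r_t=\frac{e^{-\varepsilon L}}{\sqrt m}(1-\gamma)^{(t-1)/2},\qquad n=\Big\lceil\frac1{\varepsilon^3\gamma}\Big\rceil,\qquad J=\Big\lfloor\frac Tn\Big\rfloor .$$
Choose $\chi,\kappa>0$ with $\chi^2+\kappa^2=1$, and choose $K$, as follows:
$$\begin{aligned}\chi^2&=\varepsilon,& K&=(1+\kappa)\sqrt\gamma&&\text{if }s\le\varepsilon\Gamma,\\ \chi^2&=s/(\Gamma+s),& K&=(1+1/\kappa)\sqrt\gamma&&\text{if }s>\varepsilon\Gamma.\end{aligned}$$
Put $h_t=K/(2r_t^2)$ and $\sigma=(1+\kappa)\sqrt\gamma/\chi$. The constant $\zeta>0$ depends only on $\varepsilon$ and is fixed in Appendix D. Take $(\xi,\tau)$ and $\mu_0$ from Lemma 2.

**Action set** Let $\mathcal N$ be a $\varrho$-net of the ball $\{\|u\|\le\varepsilon\}$, where $\varrho=\sqrt m\,r_{T+1}=e^{-(1-6\varepsilon)L}$. For large $L$ it can be chosen with $|\mathcal N|\le(1+2\varepsilon/\varrho)^m\le e^{(1-6\varepsilon)\Gamma}$.

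The adversary works on any compact $\mathcal A$ with $a(\mathcal N)\subset\mathcal A\subset\mathcal K$. For $k=\infty$ take $\mathcal A=\mathcal K$. For finite $k$, add $d+1$ affinely independent points of $\mathcal K$ to $a(\mathcal N)$. For large $L$ this gives at most $e^\Gamma\le k$ actions.

---

**Algorithm 2:** Adversary with a moving target

Set $u_0=0$.

**for** epochs $j=1,\dots,J$ **do**

At the first round $t=(j-1)n+1$, reset $c_t=u_{j-1}$ and $U_t=c_t+\chi r_tZ_j$, where $Z_j$ is a fresh standard Gaussian vector.

**for** $t=(j-1)n+1,\dots,jn$ **do**

1. Set $e_t=(U_t-c_t)/(\chi r_t)$ and $g_t=\Pi(e_t)$, where $\Pi$ is the projection onto the ball of radius $\sqrt m/\zeta$.
2. Independently draw $B_t\sim\operatorname{Bernoulli}(1-\varepsilon)$, a uniform $S_t\in\{\pm1\}^m$ and a copy $(\xi_t,\tau_t)$ of $(\xi,\tau)$. Set $I_t=B_t\mathbb 1\{\|c_t\|\le\varepsilon\}$.
3. For the learner's coming action $a_t=(q_t,x_t)$, define $v_t=\psi_{c_t}(a_t)/(r_tq_t)$ if $I_t=1$ and $v_t=S_t$ otherwise. Using the learner's strategy, compute the mean $\Sigma_t$ of $v_tv_t^\top$ over $(a_t,B_t,S_t)$.
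4. Set $b_t=\frac K{\chi r_t}\Sigma_t^{-1/2}g_t$ and define $\vartheta_t$ by $\langle a,\vartheta_t\rangle=h_t(q+2\langle c_t,x\rangle)+\langle b_t,\psi_{c_t}(a)\rangle$. Play $y_t=-I_t(\xi_ta_\circ+\tau_t\vartheta_t)$.
5. After seeing $a_t$, set $\omega_t=\Sigma_t^{-1/2}v_t$, $\ \nu_t=I_th_t(q_t+2\langle c_t,x_t\rangle)/q_t$, $\ \mu_t=\sigma\langle\omega_t,g_t\rangle$ and
$$o_t=\xi_t+\tau_t\Big(\nu_t+\frac K\chi\langle\omega_t,g_t\rangle\Big)-\nu_t .$$
6. Update $c_{t+1}=c_t+\sqrt\gamma\,r_t\omega_to_t$ and $U_{t+1}=U_t-\kappa\sqrt\gamma\,r_t\omega_t(o_t-\mu_t)$.

Let $u_j$ be the last value of $U$ computed in the epoch.

After round $nJ$, play $y_t=0$.

---

The learner observes $\ell_t=-I_tq_t(o_t+\nu_t)$. In rounds with $I_t=0$ the adversary runs a private experiment, which ensures $\Sigma_t\succeq\varepsilon I$. Repeatedly signalling the receiver's rescaled estimation error is the idea behind the feedback code of Schalkwijk and Kailath (1966). Here the message $U_t$ also moves against the noise.

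## 4. Discussion

We have found the leading term of the minimax regret against adaptive adversaries, including its dependence on the confidence level. For comparison, the information ratio bound of Russo and Van Roy (2016) and the duality argument of Bubeck et al. (2015) give expected regret at most $\sqrt{2dT\log k}$ against oblivious adversaries. When $\Gamma=\log k$, our lower bound is asymptotically larger by a factor of $2\sqrt{1-1/d}$, already at $\delta=1/2$.

Three questions remain open:

- When $d$ is bounded and $\log(1/\delta)$ is of order $\Gamma$ or larger, our bounds differ by a factor of up to $(\sqrt d+1)/\sqrt{d-1}$.
- We do not determine the constant when $\Gamma=O(d)$.
- Algorithm 1 stores a weight for every point of $\mathcal B$. We do not know whether a polynomial time algorithm can attain the same constant.

## References

A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

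P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, and A. Tewari. High-probability regret bounds for bandit online linear optimization. *COLT*, 2008.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48(4), 2012.

V. Dani, T. Hayes, and S. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.

B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14, 2009.

Q. Di and Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.

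D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

A. Gao and W. Gao. The minimax regret of convex bandits on an interval. 2026.

S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NIPS*, 2016.

L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

J. J. Mayo. Curvature-matched exploration: high-probability $\tilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.

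M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142(3), 2020. arXiv:1705.01867.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory*, 12(2), 1966.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

J. Zimmert and T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.

## Appendix A. Proof of Theorem 1

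The proof rests on a scalar inequality. Its limit as $\rho\to0$ is the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon (2009).

**Lemma 6** *Let $\rho\in(0,1]$, $\alpha=(2+\rho)/6$ and $\alpha'=(1+2\rho)/6$. For all real $x$ we have $1-x+\alpha x^2>0$ and*
$$(1-x+\alpha x^2)^{-\rho}\le1+\rho x+\rho\alpha'x^2 .$$

**Proof** Both quadratics have negative discriminant. The function $\log(1-x+\alpha x^2)+\rho^{-1}\log(1+\rho x+\rho\alpha'x^2)$ vanishes at zero. Its derivative is
$$\frac{2(1+\rho)\alpha\alpha'x^3}{(1-x+\alpha x^2)(1+\rho x+\rho\alpha'x^2)},$$
which has the sign of $x$. So the function is nonnegative. ∎

Take $\rho=\eta/\beta$, so that $\alpha,\alpha'\le1/2$ and $\beta(\alpha+\alpha')=(\eta+\beta)/2$. Write $z_t(i)=\mathbb E_{t-1}[\hat z_t(i)]$.

**Step 1: Deviations** Omitting the index $i$,
$$\mathbb E_{t-1}\big[e^{\beta(z_t-X_t)}\big]\le e^{\beta z_t-\alpha\beta^2V_t}\,(1-\beta z_t+\alpha\beta^2V_t)\le1 .$$
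By Markov's inequality and a union bound, with probability at least $1-e^{-x}$, for all $i$,
$$\sum_tz_t(i)\le\sum_tX_t(i)+\frac{\log|\mathcal I|+x}\beta.\tag{6}$$

**Step 2: The potential** Let $W_t=\sum_i\exp(\eta\sum_{l<t}X_l(i))$ and $w_t(i)=e^{\alpha\eta\beta V_t(i)}-1$. Lemma 6 gives
$$\frac{W_{t+1}}{W_t}\le\sum_ip_t(i)\big(1+\eta\hat z_t(i)+\alpha'\eta\beta\hat z_t(i)^2\big)\big(1+w_t(i)\big).$$
Since $\eta\le\beta$ and $\beta^2V_t\le\varepsilon^2$,
$$0\le w_t\le(1+\varepsilon^2)\alpha\eta\beta V_t\le\varepsilon^2,\qquad\eta|\hat z_t|w_t\le\varepsilon\eta\beta|\hat z_t|\sqrt{V_t}\le\tfrac\varepsilon2\eta\beta(\hat z_t^2+V_t).$$
The term linear in $\hat z_t$ has mean zero under $p_t$. Hence $W_{t+1}/W_t\le1+\eta Y_t$, where
$$Y_t=\beta\sum_ip_t(i)\big[(\alpha'+\varepsilon)\hat z_t(i)^2+(\alpha+\varepsilon)V_t(i)\big].$$
Moreover,
$$\mathbb E_{t-1}[Y_t]\le(1+4\varepsilon)\frac{\eta+\beta}2\sum_ip_t(i)V_t(i).$$

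**Step 3: Concentration** The process $W_{t+1}\exp(-\eta\sum_{l\le t}\mathbb E_{l-1}[Y_l])$ is a supermartingale. So with probability at least $1-e^{-x}$,
$$\max_i\sum_tX_t(i)\le\frac{\log W_{T+1}}\eta\le\frac{\log|\mathcal I|+x}\eta+\sum_t\mathbb E_{t-1}[Y_t].$$
Together with (6) this proves the first claim.

Under the extra assumption, $0\le\beta Y_t/\varepsilon\le2\varepsilon$. Therefore
$$\mathbb E_{t-1}\big[e^{\beta Y_t/\varepsilon}\big]\le\exp\big((1+2\varepsilon)\beta\,\mathbb E_{t-1}[Y_t]/\varepsilon\big).$$
With probability at least $1-e^{-x}$ it follows that $\sum_tY_t\le(1+2\varepsilon)\sum_t\mathbb E_{t-1}[Y_t]+\varepsilon x/\beta$. The second claim now follows from (6), the bound $\log W_{T+1}\le\log|\mathcal I|+\eta\sum_tY_t$, and $(1+2\varepsilon)(1+4\varepsilon)\le1+8\varepsilon$. ∎

## Appendix B. Proof of Lemma 2

Choose $b\in(0,1/2)$ with $(1+b)^2/(1-2b)<1+\zeta$. Let $f$ be a smooth even density with compact support in $(-1,1)$ that is nonincreasing on $[0,1]$ and has $f(0)\le(1+b)/2$. Then $\|f'\|_1=2f(0)\le1+b$. Define $(\xi,\tau)$ as a mixture:

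- With probability $b$, let $\xi\sim f$ and $\tau=1/b$.
- With probability $b$, let $\xi$ be uniform on $[-1,1]$ and $\tau=0$.
- With probability $1-2b$, let $\xi$ have density $|f'|/\|f'\|_1$ and $\tau=0$.

Then $\mathbb E\xi=0$ and $\mathbb E\tau=1$. For small $|\mu|$, the variable $\xi+\tau\mu$ lies in $[-1,1]$ and has density
$$\varphi_\mu(z)=bf(z-\mu/b)+b/2+(1-2b)|f'(z)|/\|f'\|_1 .$$
This density is bounded below and is smooth in $\mu$, uniformly in $z$. So $\operatorname{KL}(\varphi_\mu,\varphi_{\mu'})$ is smooth near $(0,0)$. It vanishes on the diagonal, as does its derivative in $\mu'$. Its second derivative in $\mu'$ at $(0,0)$ equals
$$\int\frac{f'(z)^2}{\varphi_0(z)}\,dz\le\frac{\|f'\|_1^2}{1-2b}<1+\zeta .$$
Continuity and Taylor's theorem give the claim for small enough $\mu_0$. ∎

## Appendix C. The target stays hidden

This appendix studies Algorithm 2 against an arbitrary learner. Constants $C_\varepsilon$ here do not depend on $\zeta$, although the threshold for large $L$ may. We use the following dimension-free inequalities.

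**Lemma 7 (Pinelis, 1994)** *Let $\Delta_1,\dots,\Delta_T$ be martingale differences in a Euclidean space with $\|\Delta_t\|\le b$. Then $\mathbb P(\|\sum_t\Delta_t\|\ge x)\le2e^{-x^2/(2Tb^2)}$. If the conditional expectations of $\|\Delta_t\|^2$ sum to at most $v^2$ almost surely, then also $\mathbb E\max_t\|\sum_{l\le t}\Delta_l\|^4=O((v+b)^4)$.*

**Basic bounds** For large $L$, (1) and the definition of $\gamma$ give
$$2(1-8\varepsilon)\Gamma\le\gamma mT\le2(1-7\varepsilon)\Gamma,\qquad KmT\ge(1-O(\varepsilon))\Phi.\tag{7}$$
In both cases of the tuning, $\chi^2\ge\varepsilon/2$ and $\sigma\le K/\chi$. Also $\sigma^2=\gamma(1+\kappa)/(1-\kappa)$, so
$$\gamma\le\sigma^2\le\frac{8\gamma}\varepsilon\le\frac12,\qquad n\sigma^2\le C_\varepsilon,\qquad\frac{\sigma^2}{1+\kappa}=\frac{\sigma^2+\gamma}2,\qquad\frac{\kappa\sigma^2}{1+\kappa}=\frac{\sigma^2-\gamma}2.\tag{8}$$

By (1), $Km\le\sqrt{8m(\Gamma+s)/T}\le\sqrt{8L}\,e^{-2L}$. Hence for large $L$,
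$$h_t\le\frac{Km}{2\varrho^2}\le\sqrt{2L}\,e^{-12\varepsilon L}\le\frac{\mu_0}2 .$$
Since $\Sigma_t\succeq\varepsilon I$ and $\sqrt m\,r_t\le e^{-\varepsilon L}$, we also have
$$\|b_t\|\le\frac{2\sqrt m\,r_t}{\chi\zeta\sqrt\varepsilon}\,h_t\le\varepsilon h_t.\tag{9}$$
By (5), $\|v_t\|\le1/r_t$. The same calculation therefore gives
$$\sigma\|\omega_t\|\le\varepsilon h_t\le\zeta,\qquad|\mu_t|\le\frac K\chi|\langle\omega_t,g_t\rangle|\le\varepsilon h_t .$$
Furthermore $|\nu_t|\le(1+\varepsilon)h_t$. When $I_t=1$ we have $\|\vartheta_t\|\le2h_t$, and $|\langle a,\vartheta_t\rangle|/q\le2h_t$ on $\mathcal K$. Thus every mean that appears below is within the range of Lemma 2. In particular $y_t\in\mathcal Y$, so the adversary is legal.

**A second measure** Let $P$ be the joint law of the Gaussians $(Z_j)$ and the variables $(a_t,B_t,S_t,o_t)$. Under $P$, the conditional density of $o_t+\nu_t$ is $\varphi_\mu$ with $\mu=\nu_t+(K/\chi)\langle\omega_t,g_t\rangle$. Let $Q$ be the law obtained by using $\varphi_{\nu_t+\mu_t}$ instead. All other rules stay the same, and the learner is still shown $\ell_t=-I_tq_t(o_t+\nu_t)$. If $s\le\varepsilon\Gamma$, then $Q=P$.

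Let $\mathcal F_t$ be generated by $(a_l,B_l,S_l,o_l)_{l\le t}$ and the Gaussians of all epochs completed by round $t$. Let $\mathcal H_t$ also contain the Gaussian of the epoch containing round $t+1$. Then $c_t$ and $\Sigma_t$ are $\mathcal F_{t-1}$-measurable, and $e_t$ is $\mathcal H_{t-1}$-measurable.

The conditional law of $(a_t,B_t,S_t)$ given $\mathcal H_{t-1}$ depends only on $\mathcal F_{t-1}$. Therefore
$$\mathbb E_Q[\omega_t\omega_t^\top\mid\mathcal H_{t-1}]=I.\tag{10}$$
Under $Q$, given $\mathcal H_{t-1}$ and $(a_t,B_t,S_t)$, the variable $o_t-\mu_t$ has mean zero and variance at most one. In particular $U_t$ is a martingale within each epoch. For $t$ in epoch $j$, put $z_t=(u_j-c_t)/r_t$.

**Lemma 8** *Fix an epoch $j$, and let $\mathbb E$ denote expectation under $Q$ given $\mathcal F_{(j-1)n}$. For large $L$, with $t$ ranging over the epoch:*

*(a) $\mathbb E\max_t(\|e_t\|^4+\|z_t\|^4)\le C_\varepsilon m^2$.*

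*(b) $\mathbb E\|e_t-g_t\|^2\le C_\varepsilon\zeta^2m$, and both $\mathbb E\|e_t\|^2$ and $\mathbb E\|z_t\|^2$ are at most $(1+C_\varepsilon\zeta)m$.*

*(c) $\mathbb E\operatorname{KL}\big(\operatorname{Law}(e_t\mid\mathcal F_{t-1}),\,N(0,I)\big)\le C_\varepsilon\zeta m$.*

**Proof** When $t$ and $t+1$ both lie in the epoch, the updates and (8) give two forms of the same recursion:
$$\sqrt{1-\gamma}\,e_{t+1}=e_t-\sigma\omega_t\Big(o_t-\mu_t+\frac{\mu_t}{1+\kappa}\Big)=e_t+\frac{\sigma^2-\gamma}2\,\omega_t\omega_t^\top\Pi(e_t)-\sigma\omega_to_t.\tag{11}$$

**Step 1: Fourth moments** Let $r$ be the scale at the start of the epoch, so that $r/C_\varepsilon\le r_t\le r$. The increments of $U_t$ and of $U_t-c_t$ have norm $O(\sqrt\gamma\,r_t\|\omega_t\|)=O(r)$. By (10), their conditional second moments sum to $O(m\sum_t\gamma r_t^2)=O(mr^2)$. Lemma 7 bounds the running maxima of their martingale parts by $O(r\sqrt m)$ in $L^4$.

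The process $U_t$ has no drift. The drift of $U_t-c_t$ is $-\sqrt\gamma\,r_t\sigma g_t$, whose norm is at most $\sigma^2\|U_t-c_t\|$. By the discrete Gronwall inequality, the drift increases the maximum by a factor of at most $e^{n\sigma^2}\le C_\varepsilon$. The initial value of $U_t-c_t$ is $\chi rZ_j$, and $z_t=\chi e_t+(u_j-U_t)/r_t$. This proves (a).

**Step 2: Second moments** Let $O_t$ be the event $\|e_t\|\ge\sqrt m/\zeta$. By (a), its probability is at most $C_\varepsilon\zeta^4$ and $\mathbb E[\|e_t\|^2\mathbb 1_{O_t}]\le C_\varepsilon\zeta^2m$. This proves the first claim of (b). It also shows that $\mathbb E\langle e_t,g_t\rangle\ge\mathbb E\|e_t\|^2-C_\varepsilon\zeta^2m$.

The first form of (11), with (8) and (10), gives
$$(1-\gamma)\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-(\sigma^2+\gamma)\mathbb E\langle e_t,g_t\rangle+(1+\zeta^2)\sigma^2m .$$
Consequently
$$(1-\gamma)\big(\mathbb E\|e_{t+1}\|^2-m\big)\le(1-\gamma-\sigma^2)\big(\mathbb E\|e_t\|^2-m\big)+C_\varepsilon\zeta\sigma^2m .$$
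The excess $\mathbb E\|e_t\|^2-m$ starts at zero and $n\sigma^2\le C_\varepsilon$, so it never exceeds $C_\varepsilon\zeta m$. Since $U_t$ is a martingale,
$$\mathbb E\|z_t\|^2\le\chi^2\mathbb E\|e_t\|^2+\kappa^2m\sum_{l\ge t}\gamma r_l^2/r_t^2\le\chi^2\mathbb E\|e_t\|^2+\kappa^2m .$$
This completes (b).

**Step 3: Entropy** Write $\mathsf h$ for averaged conditional differential entropy. Given $\mathcal F_{t-1}$, the triple $(a_t,B_t,S_t)$ is independent of $e_t$. The information that $o_t$ then gives about $e_t$ is at most $\mathbb E\operatorname{KL}(\varphi_{\nu_t+\mu_t},\varphi_{\nu_t})$. By Lemma 2, (10) and (b),
$$\mathsf h(e_t\mid\mathcal F_t)\ge\mathsf h(e_t\mid\mathcal F_{t-1})-(1+C_\varepsilon\zeta)\frac{\sigma^2m}2 .$$

Given $\mathcal F_t$, the second form of (11) is a Lipschitz function of $e_t$ that moves points only along $\omega_t$. Since $\Pi$ is monotone, this function is a bijection with Jacobian at least one almost everywhere. Outside $O_t$ the Jacobian equals $1+(\sigma^2-\gamma)\|\omega_t\|^2/2$. Change variables, and use (10) and $\log(1+x)\ge(1-\zeta)x$ on $[0,\zeta]$. This gives
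$$\mathsf h(e_{t+1}\mid\mathcal F_t)\ge\mathsf h(e_t\mid\mathcal F_t)+\frac{\gamma m}2+(1-C_\varepsilon\zeta)\frac{(\sigma^2-\gamma)m}2 .$$

Each round therefore loses at most $C_\varepsilon\zeta\sigma^2m$ of entropy. By induction the conditional laws have densities, and
$$\mathsf h(e_t\mid\mathcal F_{t-1})\ge\tfrac m2\log(2\pi e)-C_\varepsilon\zeta m .$$
The left side of (c) equals $\frac m2\log(2\pi)+\frac12\mathbb E\|e_t\|^2-\mathsf h(e_t\mid\mathcal F_{t-1})$. So (c) follows from (b). ∎

## Appendix D. Proof of Theorem 4

Fix a learner and run Algorithm 2. It suffices to show that, for large $L$, the regret is at least $(1-O(\varepsilon))\Phi$ with probability greater than $\delta$. Steps 1 to 4 work under $Q$. All sums run over $t\le nJ$. By (7), $J\to\infty$ as $L\to\infty$, so we may assume $nJ\ge(1-\varepsilon)T$.

**Step 1: One round** Define
$$R_t=\min\Big\{\frac{\operatorname{Tr}\Sigma_t}2,2m\Big\}-\frac{I_tq_t}\chi\langle\omega_t,g_t\rangle-\frac{1+\varepsilon}2\|z_t\|^2+\frac{B_t}\chi\langle\Sigma_t^{-1/2}g_t,z_t\rangle .$$
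The first two terms will account for the learner's loss and the last two for the comparator's, in units of $K$.

Let $\mathbb E$ be as in Lemma 8. Put $A_t=\Sigma_t^{-1/2}$ and $\bar\omega_t=\mathbb E[I_tq_t\omega_t\mid\mathcal H_{t-1}]$. Both are $\mathcal F_{t-1}$-measurable. We have $0\preceq A_t\preceq\varepsilon^{-1/2}I$, and $\|\bar\omega_t\|\le1$ by (10). For an independent standard Gaussian $Z$ and any $x>0$,
$$\log\mathbb E_Z\,e^{x\langle\bar\omega_t,Z\rangle}\le\frac{x^2}2,\qquad\log\mathbb E_Z\,e^{x(\operatorname{Tr}A_t-Z^\top A_tZ)}\le x^2\operatorname{Tr}A_t^2\le\frac{x^2m}\varepsilon .$$
Apply the Donsker–Varadhan inequality given $\mathcal F_{t-1}$ with $x=\sqrt\zeta$, and use Lemma 8(c). Then use Lemma 8(b) to pass from $e_t$ to $g_t$. The result is
$$\mathbb E\langle\bar\omega_t,g_t\rangle\le C_\varepsilon\sqrt\zeta\,m,\qquad\mathbb E\langle A_tg_t,e_t\rangle\ge\mathbb E\operatorname{Tr}A_t-C_\varepsilon\sqrt\zeta\,m .$$

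Since $U_t$ is a martingale, $\mathbb E[z_t\mid\mathcal H_{t-1},B_t]=\chi e_t$. So the last term of $R_t$ has mean $(1-\varepsilon)\mathbb E\langle A_tg_t,e_t\rangle$.

We now fix $\zeta$ so small that $C_\varepsilon\sqrt\zeta\le\varepsilon^2$ for all the constants above, including those of Lemma 8. Then
$$\mathbb ER_t\ge\mathbb E\Big[\min\Big\{\frac{\operatorname{Tr}\Sigma_t}2,2m\Big\}+(1-\varepsilon)\operatorname{Tr}\Sigma_t^{-1/2}\Big]-\frac m2-O(\varepsilon m)\ge(1-O(\varepsilon))m .$$
The last step applies $x/2+x^{-1/2}\ge3/2$ to each eigenvalue of $\Sigma_t$.

**Step 2: Concentration** By Lemma 8(a) and (10), $\mathbb ER_t^2\le C_\varepsilon m^2$. Given the earlier epochs, the sum of $R_t$ over an epoch thus has mean at least $(1-O(\varepsilon))mn$ and variance at most $C_\varepsilon m^2n^2$. Apply Chebyshev's inequality to the martingale of centred epoch sums. For large $L$, with $Q$-probability at least $1-\varepsilon$,
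$$\sum_tR_t\ge(1-O(\varepsilon))mT.\tag{12}$$

**Step 3: Choosing the comparator** For $t$ in epoch $j$ we have $c_t=u_j-r_tz_t$. At the first round of the epoch this reads $u_j-u_{j-1}=r_tz_t$. The scale falls by a factor of at least two in each epoch. By Lemma 8(a),
$$\mathbb E_Q\max\{\|u_J\|,\ \max_t\|c_t\|\}\le C_\varepsilon\sqrt m\,r_1=C_\varepsilon e^{-\varepsilon L}.$$
Let $\mathcal G$ be the event that this maximum is at most $\varepsilon$. For large $L$, $Q(\mathcal G)\ge1-\varepsilon$. On $\mathcal G$ we have $I_t=B_t$ for all $t$.

On $\mathcal G$ let $u$ be a point of $\mathcal N$ nearest to $u_J$, and otherwise let $u=u_J$. By Lemma 8(b) and Minkowski's inequality, $\mathbb E_Q\|u-u_j\|^2=O(mr_{jn+1}^2)$.

Let $R_t'$ be $R_t$ with $z_t$ replaced by $z'_t=(u-c_t)/r_t$. Since $\|A_tg_t\|/\chi\le\sqrt2\|e_t\|/\varepsilon$, Cauchy–Schwarz gives, for $t$ in epoch $j$,
$$\mathbb E_Q|R_t'-R_t|=O\Big(\frac m\varepsilon\cdot\frac{r_{jn+1}}{r_t}\Big).$$
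Over an epoch the ratios $r_{jn+1}/r_t$ sum to at most $2/\gamma\le2\varepsilon^3n$. By Markov's inequality, with $Q$-probability at least $1-\varepsilon$,
$$\sum_t|R'_t-R_t|=O(\varepsilon mT).\tag{13}$$

**Step 4: Regret for the mean losses** Let $F_t(a)=h_tD_{c_t}(a)-\langle b_t,\psi_{c_t}(a)\rangle$. This differs from $-\langle a,\vartheta_t\rangle$ by a constant, so
$$\overline{\operatorname{Reg}}:=\sum_t\langle a_t-a(u),-I_t\vartheta_t\rangle=\sum_tI_t\big(F_t(a_t)-F_t(a(u))\big).$$
On $\mathcal G$, (9) bounds the comparator's loss by
$$I_tF_t(a(u))\le K\Big[\frac{1+\varepsilon}2\|z_t'\|^2-\frac{B_t}\chi\langle A_tg_t,z'_t\rangle\Big].$$
The learner's loss is
$$I_tF_t(a_t)=\Xi_t-\frac{K}\chi I_tq_t\langle\omega_t,g_t\rangle,\qquad\text{where }\Xi_t=I_th_tD_{c_t}(a_t)\in[0,1].$$
Let $\bar\Xi_t=\mathbb E_Q[\Xi_t\mid\mathcal H_{t-1}]$. When $\|c_t\|\le\varepsilon$, (5) gives
$$\bar\Xi_t\ge\frac K{2(1+\varepsilon)}\,\mathbb E_Q\big[I_t\|v_t\|^2\mid\mathcal H_{t-1}\big]=\frac{K(\operatorname{Tr}\Sigma_t-\varepsilon m)}{2(1+\varepsilon)} .$$
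Since $\mathbb E_Q[e^{-\varepsilon\Xi_t}\mid\mathcal H_{t-1}]\le e^{-\varepsilon(1-\varepsilon)\bar\Xi_t}$, with $Q$-probability at least $1-\varepsilon$,
$$\sum_t\Xi_t\ge(1-\varepsilon)\sum_t\bar\Xi_t-\varepsilon^{-1}\log(1/\varepsilon).$$
On the intersection of this event with $\mathcal G$,
$$\overline{\operatorname{Reg}}\ge K\sum_tR'_t-O(\varepsilon KmT)-C_\varepsilon .$$
Combining this with (7), (12) and (13), we find that for large $L$ the event
$$\mathcal E=\mathcal G\cap\big\{\overline{\operatorname{Reg}}\ge(1-O(\varepsilon))\Phi\big\}$$
has $Q(\mathcal E)\ge1-4\varepsilon$.

**Step 5: Change of measure** If $s\le\varepsilon\Gamma$, then $P=Q$ and $P(\mathcal E)>3/4\ge3\delta/2$.

Otherwise $K/\chi-\sigma=\sqrt\gamma\,\chi/\kappa=\sqrt{\gamma s/\Gamma}$. The chain rule, Lemma 2, (10), Lemma 8(b) and (7) give
$$\operatorname{KL}(Q,P)\le\frac{1+\zeta}2\cdot\frac{\gamma s}\Gamma\sum_t\mathbb E_Q\|g_t\|^2\le(1+\varepsilon)\frac{\gamma mT}{2\Gamma}\,s\le(1-6\varepsilon)s .$$
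By the data processing inequality,
$$\log\frac1{P(\mathcal E)}\le\frac{\operatorname{KL}(Q,P)+\log2}{Q(\mathcal E)}\le(1-2\varepsilon)s+1 .$$
Since $s>\varepsilon L$, the right side is at most $s-\log2$ for large $L$. In both cases, then, $P(\mathcal E)>3\delta/2$.

**Step 6: Regret for the realized losses** Return to the actual game and let
$$\Delta_t=y_t+I_t\vartheta_t=-I_t\big(\xi_ta_\circ+(\tau_t-1)\vartheta_t\big).$$
This vector has mean zero given the past and $(a_t,B_t)$. Its norm is at most 3, because Lemma 2 implies $|\tau|\mu_0\le1$. Every $a\in\mathcal K$ satisfies $\|a-a_\circ\|\le2\varepsilon$. On $\mathcal G$ we have $a(u)\in\mathcal A$, and so
$$\operatorname{Reg}_T\ge\overline{\operatorname{Reg}}-\Big|\sum_t\langle a_t-a_\circ,\Delta_t\rangle\Big|-2\varepsilon\Big\|\sum_t\Delta_t\Big\| .$$
By Lemma 7, outside an event of probability $\delta/2$ the last two terms are $O(\varepsilon\sqrt{T(s+1)})=O(\varepsilon\Phi)$. Together with Step 5, this shows that $\operatorname{Reg}_T\ge(1-O(\varepsilon))\Phi$ with probability greater than $\delta$. ∎
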